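# MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS: A FRITZ JOHN CHARACTERIZATION OF ERROR BOUNDS, GENERIC FINITE DETERMINACY AND A SHARP SECOND-ORDER CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard penalty function of a mathematical program with equilibrium constraints (MPEC) is exact for every Lipschitz objective precisely when the constraints satisfy a local error bound. The known constraint qualifications of pseudo- and quasinormality type are sufficient for this property, but not necessary. For continuously differentiable constraints, we prove a Fritz John-type theorem in which one infeasible sequence carries a separate abnormal multiplier for each nearby branch. The absence of such a sequence is necessary and sufficient for the error bound.

We then show that the error bound is generically decided at the point itself. Fix the derivatives of order less than $\ell$, where $\ell\ge2$. If those of order $\ell$ avoid a lower-dimensional semialgebraic set, the Taylor polynomial of degree $\ell$ determines the error bound and its modulus. This holds for all smooth constraints $F(x)\in\Lambda$ with closed semialgebraic $\Lambda$. For MPECs with $C^2$ constraints, we identify the weakest sufficient condition that uses only first and second derivatives. For every Jacobian and almost all Hessians, it is also necessary. Finally, deciding the error bound is $\Pi_2^p$-hard for quadratic constraint functions.

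**Key Words:** Mathematical programs with equilibrium constraints, Fritz John conditions, Error bound, Metric subregularity, Exact penalization, Finite determinacy.

## 1 Introduction

This paper is concerned with the problem

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G_i(x)\perp H_i(x)\ge0\quad(i=1,\dots,q), \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, $G,H:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. Such problems are known as mathematical programs with equilibrium constraints (MPECs), see [15].

Much of their theory rests on the *local error bound*: near a feasible point $x^*$, the distance to the feasible set is at most a multiple of the constraint violation. This property, also called metric subregularity, is equivalent to calmness of the perturbation map [10]. It makes the usual penalty function exact, forces local minimizers to be M-stationary, and implies the MPEC Abadie condition. Its definition involves the unknown feasible set, so one looks for constraint qualifications (CQs) stated in terms of the data.

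Kanzow and Väth [11] obtained such a CQ from an enhanced Fritz John theorem in the style of Bertsekas and Ozdaglar [3]. Their pseudonormality condition rules out an abnormal multiplier accompanied by a suitable infeasible sequence. Ye and Zhang [19] showed that the weaker quasinormality condition of [11] suffices, and directional refinements were given in [1, 2]. A second approach imposes a CQ on every branch of the feasible set, see, e.g., [14]. A third is Gfrerer's second-order sufficient condition for metric subregularity (SOSCMS) [7, 8]. None of these conditions is necessary. In Example 6.1 they all fail, although the error bound holds.

Exact criteria are known when the complementarity constraints are absent, because local slopes of the residual then decide the question, see [16, 20]. For convex constraint sets, [6] gives second-order necessary and sufficient conditions that differ only in the strictness of an inequality. For arbitrary residuals, there are characterizations by nonlocal slopes [12], but these involve neither multipliers nor the derivatives at $x^*$. The difficulty with MPECs is that the residual can be almost stationary on one branch while a feasible point lies close by on another.

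Our first result resolves this difficulty. We attach one multiplier to each branch that stays close to a given infeasible sequence. The resulting CQ is *equivalent* to the local error bound, and to exactness of the penalty function for all $C^1$ objectives (Theorem 4.1). It uses only the Jacobian at $x^*$ and the values of the constraints near $x^*$.

Our second result builds on this last observation. Error bounds can be destroyed by perturbations of arbitrarily high order, so no test based on derivatives at $x^*$ works for all smooth data. We show that such behavior is exceptional at every order $\ell\ge2$. However degenerate the lower-order terms are, for almost all terms of order $\ell$ the Taylor polynomial determines the error bound and its exact modulus (Theorem 5.2). The constraint set may be any closed semialgebraic set, so semidefinite and conic complementarity constraints are included. The model for this statement is the topological determinacy theory of Thom and Varchenko [18].

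For MPECs with $C^2$ constraints and $\ell=2$, we make the test explicit (Theorem 5.5). It is implied by every sufficient condition that depends only on first and second derivatives, including SOSCMS, and it is necessary for almost all Hessians.

Section 2 collects notation and tools. Section 3 proves the Fritz John-type theorem, and Section 4 characterizes exact penalization. Section 5 treats criteria based on derivatives at the point. Section 6 compares the new CQs with earlier ones and proves the hardness result. Section 7 concludes.

**Notation:** All norms and distances are Euclidean, and $C^\circ$ is the polar cone of $C$. The sign of a vector is taken componentwise. We write $y'\succeq y$ if $\operatorname{sgn}y_i'=\operatorname{sgn}y_i$ whenever $y_i\neq0$. An index set used as a subscript selects components of a vector or rows of a matrix.

## 2 Background Material

Fix a feasible point $x^*$. Let $I_g$ index the active inequalities, and split $\{1,\dots,q\}$ into $I_{00}$, $I_{0+}$, $I_{+0}$ according to the signs of $(G_i(x^*),H_i(x^*))$. Collect the components of $g,h,G,H$ that vanish at $x^*$ in a map $F:\mathbb R^n\to\mathbb R^N$, and put $A:=F'(x^*)$.

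A *branch* is a set $I\subseteq I_{00}$. It stands for the system

$$
\begin{gathered}
g_i\le0\ (i\in I_g),\qquad h=0,\qquad G_i=0\ (i\in I_{0+}),\qquad H_i=0\ (i\in I_{+0}),\\
G_i\ge0=H_i\ (i\in I),\qquad G_i=0\le H_i\ (i\in I_{00}\setminus I).
\end{gathered}
$$

We write this system as $F(x)\in\Lambda_I=\Lambda_{I,1}\times\dots\times\Lambda_{I,N}$, where each factor is a closed convex cone in $\mathbb R$. Let $\Lambda:=\bigcup_I\Lambda_I$. Near $x^*$, the feasible set of (1) coincides with $X:=F^{-1}(\Lambda)$. Define

$$
\rho_I:=\operatorname{dist}_{\Lambda_I},\qquad \rho:=\operatorname{dist}_\Lambda=\min_I\rho_I,\qquad r_I:=\rho_I\circ F,\qquad r:=\rho\circ F .
$$

**Definition 2.1.** The penalty function $P_\alpha:=f+\alpha r$ is *exact* at $x^*$ if $x^*$ is an unconstrained local minimizer of $P_\alpha$ for some $\alpha\ge0$. The *local error bound* holds at $x^*$ if the modulus

$$
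\operatorname{mod}(F):=\limsup_{x\to x^*}\frac{\operatorname{dist}_X(x)}{r(x)}\qquad(0/0:=0)
$$

is finite.

Near $x^*$, the penalty terms of [11] agree with $r$ up to constant factors. Both notions are therefore the same as in that paper.

Membership in $\Lambda$ depends only on signs. In particular, $b$ lies in the tangent cone $T_\Lambda(y)$ if and only if $y+\varepsilon b\in\Lambda$ for all small $\varepsilon>0$. The Fréchet and limiting normal cones at $y\in\Lambda$ are

$$
\begin{aligned}
N^F_\Lambda(y)&=\{\eta\mid \eta_iy_i=0\ \text{for all } i,\ \ \eta\in\Lambda_I^\circ\ \text{whenever } y\in\Lambda_I\},\\
N_\Lambda(y)&=\bigcup\{N^F_\Lambda(y')\mid y'\in\Lambda,\ y'\succeq y\}.
\end{aligned}\tag{2}
$$

We identify a multiplier $(\lambda,\mu,\gamma,\nu)$ whose entries for inactive functions vanish with the vector $\eta=(\lambda,\mu,-\gamma,-\nu)\in\mathbb R^N$, and use the following terms.

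- It is *abnormal* if $A^T\eta=0$.
- It *belongs to the branch* $I$ if $\eta\in\Lambda_I^\circ$. This means $\lambda\ge0$, $\gamma_i\ge0$ for $i\in I$, and $\nu_i\ge0$ for $i\in I_{00}\setminus I$.
- It is an *M-multiplier* if $\eta\in N_\Lambda(0)$. This means $\lambda\ge0$ and, for each $i\in I_{00}$, either $\gamma_i,\nu_i>0$ or $\gamma_i\nu_i=0$.

**Definition 2.2** ([11])**.** The point $x^*$ satisfies

(a) *MPEC generalized MFCQ* if there is no nonzero abnormal M-multiplier;

(b) *MPEC generalized pseudonormality* if no abnormal M-multiplier $\eta$ admits a sequence $x^k\to x^*$ with $\eta^TF(x^k)>0$;

(c) *MPEC generalized quasinormality* if no nonzero abnormal M-multiplier $\eta$ admits a sequence $x^k\to x^*$ with $\eta_iF_i(x^k)>0$ whenever $\eta_i\ne0$.

The MPEC-linearized cone is $L:=\{u\mid Au\in\Lambda\}$. The conditions $T_X(x^*)=L$ and $T_X(x^*)^\circ=L^\circ$ are called MPEC-ACQ and MPEC-GCQ, respectively.

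**Remark 2.3.** The proofs in Sections 3–5 never use that the branches come from complementarity, only that $\Lambda$ is a finite union of products of closed convex cones in $\mathbb R$. Any constraint requiring a smooth map to lie in a finite union of polyhedra has this form locally. One takes the active defining inequalities of the active polyhedra as the components of $F$, and Hoffman's lemma shows that the residuals are equivalent. This covers vanishing, switching and cardinality constraints.

We use Ekeland's principle in the following form. For $z\in\mathbb R^n$ and $c>0$, any minimizer $x$ of $r+\|\cdot-z\|/c$ satisfies

$$
r(x)+\frac{\|x-z\|}{c}\le r(z),\qquad r(x')\ge r(x)-\frac{\|x'-x\|}{c}\quad\forall x'\in\mathbb R^n. \tag{3}
$$

We also need some standard facts about semialgebraic sets, see [5].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
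- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open subset of $\mathbb R^M$ is continuous outside a semialgebraic set of dimension less than $M$.
- A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.
- If the fibers of a semialgebraic family have constant dimension, the dimension of the family is that of the base plus that of the fibers.

## 3 A Fritz John-type Result with One Multiplier per Branch

We first describe two ways in which a branch can be out of reach for an infeasible sequence.

**Definition 3.1.** Let $x^k\to x^*$ with $x^k\notin X$. Along this sequence, a branch $I$ is

(a) *remote* if $r_I(x^k)/r(x^k)\to\infty$;

(b) *blocked* if some abnormal multiplier belonging to $I$ satisfies

$$
\lambda^Tg(x^k)+\mu^Th(x^k)-\gamma^TG(x^k)-\nu^TH(x^k)\ \ge\ r(x^k)\qquad\text{for all large }k .
$$

To produce such multipliers, we measure the constraints in units of the residual and allow infinite limits. The formula

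$$
\rho_I(v)^2=\sum_{i:\ \operatorname{sgn}v_i\notin\Lambda_{I,i}}v_i^2
$$

extends $\rho_I$, and hence $\rho$, to continuous positively homogeneous functions from the compact space $[-\infty,\infty]^N$ to $[0,\infty]$. We have $\rho_I(v+b)\le\rho_I(v)+\|b\|$ for $b\in\mathbb R^N$. Moreover, $\rho(v)=0$ if and only if $\operatorname{sgn}v\in\Lambda$.

**Definition 3.2.** A vector $v\in[-\infty,\infty]^N$ is a *profile* if $F(x^k)/r(x^k)\to v$ for some sequence $x^k\to x^*$ with $x^k\notin X$. A profile is *removable* if $\rho(v+Ad)=0$ for some $d\in\mathbb R^n$. It is *minimal* if $\rho(v+Ad)\ge1$ for all $d\in\mathbb R^n$.

Every profile satisfies $\rho(v)=1$, and every infeasible sequence converging to $x^*$ has a subsequence with a profile.

**Lemma 3.3.** *Let $\{x^k\}$ have the profile $v$.*

*(a) If $d^k\to d$, then $r\big(x^k+r(x^k)d^k\big)/r(x^k)\to\rho(v+Ad)$.*

*(b) If $v$ is not removable, then every branch is remote or blocked along $\{x^k\}$.*

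*(c) If $v$ is minimal, there are $y\in\Lambda$ and $\eta\in N^F_\Lambda(y)$ such that $\|\eta\|=1$, $A^T\eta=0$, $\eta_i=v_i$ whenever $\eta_i\ne0$, and $y_i=\operatorname{sgn}v_i$ whenever $|v_i|=\infty$.*

*Proof.* (a) Since $F$ is continuously differentiable,

$$
F\big(x^k+r(x^k)d^k\big)=F(x^k)+r(x^k)\big(Ad+o(1)\big).
$$

Divide by $r(x^k)$ and use the continuity of $\rho$.

(b) Fix $I$. If $\rho_I(v)=\infty$, the branch is remote. Otherwise the infinite components of $v$ contribute nothing to $\rho_I(v+Ad)$. Let $J$ index the finite components. As $v$ is not removable, $v_J$ lies outside the polyhedral cone

$$
\prod_{i\in J}\Lambda_{I,i}+A_J\mathbb R^n .
$$

Farkas' lemma gives a vector $\eta_J$ in the polar of this cone with $\eta_J^Tv_J=2$. Extended by zeros, it is an abnormal multiplier belonging to $I$, and $\eta^TF(x^k)/r(x^k)\to2$. Thus $I$ is blocked.

(c) Choose $I$ with $\rho_I(v)=1$, and let $S:=\{i\mid\operatorname{sgn}v_i\notin\Lambda_{I,i}\}$. Put

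$$
(\eta_i,y_i):=(v_i,0)\quad(i\in S),\qquad(\eta_i,y_i):=(0,\operatorname{sgn}v_i)\quad(i\notin S).
$$

Then $\|\eta\|=1$, $y\in\Lambda_I$ and $\rho_I(v-\eta)=0$. Minimality gives

$$
\|\eta\|=1\le\rho_I(v+Ad)\le\|\eta+Ad\|\qquad\forall d,
$$

so $A^T\eta=0$.

Now let $y\in\Lambda_{I'}$. The components outside $S$ contribute nothing to $\rho_{I'}(v)$, whereas $\rho_{I'}(v)^2\ge1=\sum_{i\in S}v_i^2$. Hence $v_i\notin\Lambda_{I',i}$ for every $i\in S$. A real number outside a closed convex cone of $\mathbb R$ lies in its polar. Therefore $\eta\in\Lambda_{I'}^\circ$, and (2) gives $\eta\in N^F_\Lambda(y)$. □

The next result strengthens the abnormal case of the enhanced Fritz John theorem in [11].

**Theorem 3.4.** *Let $x^*$ be a local minimizer of (1) at which $P_\alpha$ is not exact. Then there is an infeasible sequence $x^k\to x^*$ with a minimal profile such that:*

*(i) $f(x^k)<f(x^*)$ for all $k$, and $(f(x^*)-f(x^k))/r(x^k)\to\infty$;*

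*(ii) some nonzero abnormal M-multiplier $\eta$ satisfies $\eta_iF_i(x^k)>0$ for all $k$ whenever $\eta_i\ne0$;*

*(iii) every branch is remote or blocked along $\{x^k\}$.*

*Proof.* Let $L_f$ be a Lipschitz constant of $f$ near $x^*$. There are points $z^k\to x^*$ with

$$
f(z^k)+k^2r(z^k)<f(x^*).
$$

In particular, $k^2r(z^k)\to0$. Apply (3) with $z=z^k$ and $c=k$. The resulting points satisfy $\|x^k-z^k\|\le kr(z^k)\to0$ and $r(x^k)\le r(z^k)$. For large $k$, it follows that

$$
f(x^*)-f(x^k)>(k^2-L_fk)\,r(z^k)\ge(k^2-L_fk)\,r(x^k)\ge0 .
$$

Since $x^*$ is a local minimizer, these points are infeasible, and (i) holds.

Pass to a subsequence with a profile $v$. The second inequality in (3) gives

$$
\frac{r(x^k+r(x^k)d)}{r(x^k)}\ge1-\frac{\|d\|}{k}\qquad\forall d .
$$

By Lemma 3.3(a), $v$ is minimal. Statement (iii) now follows from Lemma 3.3(b). Statement (ii) follows from Lemma 3.3(c) and (2), after dropping finitely many terms. □

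Quasinormality rules out (ii). We rule out (iii) instead.

**Definition 3.5.** The point $x^*$ satisfies *MPEC joint pseudonormality* if there is no infeasible sequence $x^k\to x^*$ along which every branch is remote or blocked.

Here the multipliers may depend on the branch, but the sequence is common to all branches. The abnormal multipliers of a branch form a polyhedral cone. By passing to subsequences, one sees that it suffices to test positive multiples of finitely many generators.

## 4 A Characterization of Exact Penalization

We now show that the new CQ is necessary as well as sufficient.

**Theorem 4.1.** *Let $x^*$ be feasible for the continuously differentiable constraints in (1). The following statements are equivalent.*

*(a) MPEC joint pseudonormality holds at $x^*$.*

*(b) Every profile is removable.*

*(c) No profile is minimal.*

*(d) $P_\alpha$ is exact at $x^*$ for every locally Lipschitz $f$ that has a local minimum on $X$ at $x^*$.*

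*(e) $P_\alpha$ is exact at $x^*$ for every $f\in C^1$ that has a strict local minimum on $X$ at $x^*$.*

*(f) The local error bound holds at $x^*$.*

The equivalence of (d) and (f) is classical. The main point is their equivalence with (a).

*Proof.* Lemma 3.3(b) gives (a)⇒(b), and Theorem 3.4 gives (c)⇒(d). The implications (b)⇒(c) and (d)⇒(e) are immediate.

(e)⇒(f). Suppose that the error bound fails. Choose $x^k\to x^*$ with

$$
\delta_k:=\operatorname{dist}_X(x^k)>0,\qquad \varepsilon_k:=\sqrt{r(x^k)/\delta_k}\to0 .
$$

Put $t_k:=\|x^k-x^*\|\ge\delta_k$. We may assume that $t_k\le1$, that $t_{k+1}<t_k/3$, and that $r(x^k)$ decreases. The closed balls of radius $\delta_k/2$ around the points $x^k$ are then disjoint and do not meet $X$.

Let $\varphi$ be a smooth function with $\varphi(0)=1$, supported in the ball of radius $1/2$. Let $\chi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$, with $\chi(t_k^2)=r(x^k)$. Define

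$$
f(x):=\int_0^{\|x-x^*\|^2}\chi(s)\,ds-\sum_k\varepsilon_k\delta_k\,\varphi\Big(\frac{x-x^k}{\delta_k}\Big).
$$

The summands have disjoint supports and $C^1$-norms of order $\varepsilon_k$, so $f\in C^1$. We have $f(x^*)=0$ and $f>0$ on $X\setminus\{x^*\}$. For every $\alpha$, however,

$$
P_\alpha(x^k)\le(1+\alpha)\varepsilon_k^2\delta_k-\varepsilon_k\delta_k<0
$$

for large $k$. This contradicts (e).

(f)⇒(a). Let $x^k\to x^*$ be infeasible, and let $\bar x^k$ be a point of $X$ nearest to $x^k$. Then $\|x^k-\bar x^k\|=O(r(x^k))$. Along a subsequence, $F(\bar x^k)\in\Lambda_I$ for a fixed branch $I$. This branch is not remote, because

$$
r_I(x^k)\le\|F(x^k)-F(\bar x^k)\|=O(r(x^k)).
$$

It is not blocked either. Indeed, every abnormal multiplier $\eta$ belonging to $I$ satisfies

$$
\eta^TF(x^k)\le\eta^T\big(F(x^k)-F(\bar x^k)-A(x^k-\bar x^k)\big)=o(r(x^k)).\qquad\square
$$

Condition (a) refers to the points $x^k$ only through the values $F(x^k)$. This feature does not depend on the polyhedral structure. For the rest of this section, let $\Lambda\subseteq\mathbb R^N$ be any closed set and let $F\in C^1$ satisfy $F(x^*)\in\Lambda$. Define $A$, $X$, $\rho$, $r$ and $\operatorname{mod}(F)$ as before. For $0<\varepsilon<1$ and $y\notin\Lambda$, put

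$$
\kappa_\varepsilon(y):=\inf\Big\{\frac{\|d\|}{\rho(y)}\ \Big|\ \rho(y+Ad)\le\varepsilon\rho(y)\Big\}\in[0,\infty],
$$

and put $\kappa_\varepsilon:=0$ on $\Lambda$. This function depends only on $A$ and $\Lambda$. The next result is the nonlocal slope argument of [12], carried out with the Jacobian frozen at $x^*$.

**Proposition 4.2.** *Let $K_\varepsilon(F):=\limsup_{x\to x^*}\kappa_\varepsilon(F(x))$. Then*

$$
K_\varepsilon(F)\le\operatorname{mod}(F)\le\frac{K_\varepsilon(F)}{1-\varepsilon}.
$$

*In particular, $\operatorname{mod}(F)=\lim_{\varepsilon\downarrow0}K_\varepsilon(F)$.*

*Proof.* Suppose that $\operatorname{mod}(F)<c<\infty$. For infeasible $x$ near $x^*$, there is $d$ with $x+d\in X$ and $\|d\|\le cr(x)$. Then

$$
\rho(F(x)+Ad)\le\|F(x)+Ad-F(x+d)\|=o(r(x)).
$$

Hence $K_\varepsilon(F)\le c$, which proves the first inequality.

For the second, suppose that $0<c<\operatorname{mod}(F)$ and $K_\varepsilon(F)<c'<\infty$. Choose $z^k\to x^*$ with $\operatorname{dist}_X(z^k)>cr(z^k)$ and apply (3). The resulting points satisfy $\|x^k-z^k\|<\operatorname{dist}_X(z^k)$, so they are infeasible and converge to $x^*$. For large $k$, the definition of $\kappa_\varepsilon$ and the continuous differentiability of $F$ give vectors $d^k$ with

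$$
\|d^k\|\le c'r(x^k),\qquad r(x^k+d^k)\le(\varepsilon+o(1))\,r(x^k).
$$

Comparison with (3) yields $\varepsilon\ge1-c'/c$, that is, $c\le c'/(1-\varepsilon)$. □

## 5 Criteria Based on Derivatives at the Point

In this section we take $x^*=0$. The smooth constraints $-e^{-1/x^2}\le0$ and $e^{-1/x^2}\le0$ have the same derivatives at the origin, yet only the first has an error bound. Some data must therefore be excluded from any test based on derivatives. We show that the excluded data are rare at every order.

The following lemma says that a generic parameter may be frozen when taking an upper limit. Limits as $x\to0$ are taken over $x\ne0$.

**Lemma 5.1.** *Let $C\subseteq\mathbb R^M$ be open and semialgebraic, and let $\psi:\mathbb R^n\times C\to[0,1]$ be semialgebraic. There is a semialgebraic set $E\subseteq C$ of dimension less than $M$ with the following property. If $c(\cdot)$ is continuous near $0$ and $c(0)\in C\setminus E$, then*

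$$
\limsup_{x\to0}\psi(x,c(x))=\limsup_{x\to0}\psi(x,c(0)).
$$

*Proof.* Put $\bar\psi(a):=\limsup_{x\to0}\psi(x,a)$. Choose semialgebraic maps $\delta(a,t)>0$ and $\xi(a,t)\in\mathbb R^n$ on $C\times(0,1)$ such that

$$
\begin{gathered}
\psi(x,a)\le\bar\psi(a)+t\quad\text{whenever }0<\|x\|\le\delta(a,t),\\
0<\|\xi(a,t)\|\le t,\qquad \psi(\xi(a,t),a)\ge\bar\psi(a)-t .
\end{gathered}
$$

The set $S\subseteq C\times(0,1)$ on which $(\bar\psi,\delta,\xi)$ is discontinuous has dimension at most $M$. Let $E:=\{a\in C\mid(a,0)\in\overline S\}$. Since $E\times\{0\}\subseteq\overline S\setminus S$, we have $\dim E<M$.

Let $c(0)\notin E$. There are a closed ball $U\subseteq C$ centered at $c(0)$ and a number $t_0>0$ such that all three maps are continuous on $U\times(0,t_0)$. For fixed $t<t_0$, the function $\delta(\cdot,t)$ has a positive minimum on $U$. Thus $\psi(x,c(x))\le\bar\psi(c(x))+t$ for all small $x\neq0$. Letting $x\to0$ and then $t\to0$ proves "$\le$".

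For small $t$, the map $a\mapsto c(\xi(a,t))$ sends $U$ continuously into itself. By Brouwer's theorem it has a fixed point $a_t$. The points $x_t:=\xi(a_t,t)\neq0$ tend to $0$ and satisfy $c(x_t)=a_t$. Consequently,

$$
\psi(x_t,c(x_t))\ge\bar\psi(c(x_t))-t\to\bar\psi(c(0)),
$$

which proves "$\ge$". □

We can now prove the determinacy theorem. The device of absorbing a remainder into variable Taylor coefficients comes from the theory of sufficient jets, cf. [13]. Proposition 4.2 is what makes it applicable to a metric property.

**Theorem 5.2.** *Let $\Lambda\subseteq\mathbb R^N$ be closed and semialgebraic, let $\ell\ge2$, and let $\Phi:\mathbb R^n\to\mathbb R^N$ be a polynomial map of degree less than $\ell$ with $\Phi(0)\in\Lambda$. Let $W\ne\{0\}$ be a subspace of $\mathbb R^N$, and let $\mathcal Q$ be the space of homogeneous polynomial maps $\mathbb R^n\to W$ of degree $\ell$.*

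*There is a semialgebraic set $E\subseteq\mathcal Q$ with $\dim E<\dim\mathcal Q$ such that*

$$
\operatorname{mod}(\Phi+Q+R)=\operatorname{mod}(\Phi+Q)\in[0,\infty]
$$

*for every $Q\in\mathcal Q\setminus E$ and every $C^1$ map $R:\mathbb R^n\to W$ with $R(x)=o(\|x\|^\ell)$.*

*Proof.* All maps in the statement have the Jacobian $A=\Phi'(0)$, so they share the functions $\kappa_\varepsilon$. On $\mathbb R^n\times\mathcal Q\times(0,1)$, define the semialgebraic function

$$
\psi(x,Q,\varepsilon):=\frac{\kappa_\varepsilon(\Phi(x)+Q(x))}{1+\kappa_\varepsilon(\Phi(x)+Q(x))}\qquad(\infty/\infty:=1).
$$

Lemma 5.1 provides an exceptional set $E'\subseteq\mathcal Q\times(0,1)$ of dimension at most $\dim\mathcal Q$. Let $E$ consist of those $Q$ over which the fiber of $E'$ is infinite, hence one-dimensional. Then $E$ is semialgebraic and $\dim E<\dim\mathcal Q$.

Fix $Q\notin E$ and $R$, and put $F:=\Phi+Q+R$. Define $c(x)\in\mathcal Q$ by $c(0):=Q$ and

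$$
c(x)(z):=Q(z)+\Big(\frac{x^Tz}{\|x\|^2}\Big)^{\ell}R(x)\qquad(x\ne0).
$$

The coefficients of $c(x)-Q$ are $O(\|R(x)\|/\|x\|^\ell)$. Hence $c$ is continuous, and

$$
F(x)=\Phi(x)+c(x)(x).
$$

For all small $\varepsilon$, we have $(Q,\varepsilon)\notin E'$. Lemma 5.1, applied to $x\mapsto(c(x),\varepsilon)$, gives $K_\varepsilon(F)=K_\varepsilon(\Phi+Q)$. Let $\varepsilon\downarrow0$ and use Proposition 4.2. □

The choice $W=\mathbb R^N$ allows all constraints to vary. Smaller subspaces preserve structure. For example, a variational inequality $0\in\Psi(x,y)+N_D(y)$ over a closed convex semialgebraic set $D$ can be written as $(y,-\Psi(x,y))\in\operatorname{gph}N_D$, and $W$ can be chosen so that only $\Psi$ varies.

Applying the theorem at successive orders removes all exceptional points from generic families.

**Corollary 5.3.** *Let $\Lambda$ be closed and semialgebraic. A residual set of maps $F\in C^\infty(\mathbb R^n\times\mathbb R^s,\mathbb R^N)$, in the Whitney topology, has the following property. Whenever $F(\bar x,\pi)\in\Lambda$, the modulus of $F(\cdot,\pi)$ at $\bar x$ equals that of its Taylor polynomial of degree $n+s+2$ at $\bar x$.*

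*Proof.* Take $W=\mathbb R^N$. The selections in Lemma 5.1 can be made semialgebraically in additional parameters. For each order $j$, the exceptional sets $E_j(\Phi)$ of Theorem 5.2 therefore form a semialgebraic family in $\Phi$.

Let $Z$ be the set of polynomial maps $Q_0+\dots+Q_{n+s+2}$, written in homogeneous parts, such that $Q_0\in\Lambda$ and

$$
Q_j\in E_j(Q_0+\dots+Q_{j-1})\qquad(j=2,\dots,n+s+2).
$$

Each of these conditions lowers the fiber dimension by at least one. Thus $Z$ is a finite union of manifolds of codimension at least $n+s+1$. By Thom's transversality theorem [9], the Taylor polynomials with respect to $x$ avoid $Z$ everywhere for a residual set of maps $F$.

At a feasible point of such a map, Theorem 5.2 applies at some order $j$. Both $F(\cdot,\pi)$ and its Taylor polynomial of degree $n+s+2$ then have the modulus of their common truncation of degree $j$. □

We return to the MPEC and make the test explicit for $\ell=2$. Let the constraints be of class $C^2$, so that

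$$
F(x)=Ax+Q(x)+o(\|x\|^2),\qquad Q(u):=\tfrac12F''(0)(u,u).
$$

For $u\in L$, consider the *second-order system*

$$
Aw+Q(u)\in T_\Lambda(Au) \tag{4}
$$

in the unknown $w$. With the abbreviation $[\phi]:=\nabla\phi(0)^Tw+\frac12u^T\nabla^2\phi(0)u$, this is the linear complementarity system

$$
\begin{array}{ll}
[g_i]\le0 & \text{if } i\in I_g\text{ and }\nabla g_i(0)^Tu=0,\\
{[h_i]}=0 & \text{for all } i,\\
{[G_i]}=0 & \text{if } i\in I_{0+},\text{ or } i\in I_{00}\text{ and }\nabla H_i(0)^Tu>0,\\
{[H_i]}=0 & \text{if } i\in I_{+0},\text{ or } i\in I_{00}\text{ and }\nabla G_i(0)^Tu>0,\\
0\le[G_i]\perp[H_i]\ge0 & \text{for the remaining } i\in I_{00}.
\end{array}
$$

**Definition 5.4.** The *MPEC second-order constraint qualification* (MPEC-SOCQ) holds if, for every $u\in L\setminus\{0\}$,

(S1) system (4) has a solution, and

(S2) system (4) satisfies MPEC generalized MFCQ at each of its solutions.

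In the proof below we use an equivalent description. The vector $w$ solves (4) if and only if $y_\varepsilon:=Au+\varepsilon(Aw+Q(u))\in\Lambda$ for all small $\varepsilon>0$. Condition (S2) then requires $N_\Lambda(y_\varepsilon)\cap\ker A^T=\{0\}$ for these $\varepsilon$.

**Theorem 5.5.** *Let the constraints of (1) be of class $C^2$.*

*(a) MPEC-SOCQ implies the local error bound.*

*(b) If (S1) fails, so does the local error bound. If (S2) fails, the error bound fails for some $C^2$ constraints with the same values, first derivatives and second derivatives at $x^*$.*

*(c) Fix the index sets and the Jacobian $A$. For all Hessians outside a lower-dimensional semialgebraic set, the local error bound holds if and only if MPEC-SOCQ holds.*

*Proof.* (a) Suppose that the error bound fails. By Theorem 4.1, some sequence $\{x^k\}$ has a minimal profile $v$. Take $y$ and $\eta$ from Lemma 3.3(c), and put $t_k:=\|x^k\|$. We have $\eta^TF(x^k)/r(x^k)\to1$, while $A^T\eta=0$ gives $\eta^TF(x^k)=O(t_k^2)$. Thus $r(x^k)=O(t_k^2)$, and along a subsequence

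$$
x^k/t_k\to u\ne0,\qquad F(x^k)/t_k^2\to z\in[-\infty,\infty]^N,\qquad r(x^k)/t_k^2\to\sigma:=\rho(z)<\infty .
$$

Let $J$ index the finite components of $z$. Since $A_Jx^k/t_k^2$ converges, there are vectors $w^k\to w$ with $A_Jw^k=A_Jx^k/t_k^2$. Put $e^k:=x^k/t_k^2-w^k$. Then

$$
z_J=(Aw+Q(u))_J,\qquad A_Je^k=0,\qquad (Ae^k)_i\to z_i=\pm\infty\quad(i\notin J). \tag{5}
$$

Let $\bar y$ vanish on $J$ and agree with $\operatorname{sgn}z$ elsewhere. Since $\rho(z)<\infty$, we have $\bar y\in\Lambda$. The vectors $u^k:=t_ke^k$ converge to $u$ and satisfy $\operatorname{sgn}Au^k=\bar y$ for large $k$. In particular, these vectors and $u$ lie in $L\setminus\{0\}$.

*Case 1: $\sigma>0$.* Here $v=z/\sigma$. Condition (S1) for $u^k$ gives $Q(u^k)\in T_\Lambda(\bar y)+A\mathbb R^n$. This set is a finite union of polyhedral cones and is therefore closed. Hence $Aw'+Q(u)\in T_\Lambda(\bar y)$ for some $w'$. By (5), $\rho(z+A(w'-w))=0$. So $v$ is removable, a contradiction.

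*Case 2: $\sigma=0$.* Here $\operatorname{sgn}z\in\Lambda$. Fix a large $k$ and put $w':=w+e^k$. By (5), $Aw'+Q(u)$ has the same signs as $z$. Every nonzero component of $Au=\lim Au^k$ also has the sign of the corresponding component of $z$. Consequently,

$$
\operatorname{sgn}\big(Au+\varepsilon(Aw'+Q(u))\big)=\operatorname{sgn}z\qquad\forall\varepsilon>0 .
$$

Thus $w'$ solves (4), and (S2) gives $N_\Lambda(\operatorname{sgn}z)\cap\ker A^T=\{0\}$.

Since $\sigma=0$, each nonzero component of $z$ corresponds to an infinite component of $v$ with the same sign. Therefore $y\succeq\operatorname{sgn}z$. By (2), $\eta\in N_\Lambda(\operatorname{sgn}z)\cap\ker A^T$, again a contradiction.

(b) For $y\in\mathbb R^N$, let $y^\infty$ be obtained by replacing each nonzero component by the infinity of the same sign.

If (S1) fails for $u$, then $F(tu)/t^2\to z:=(Au)^\infty+Q(u)$ as $t\downarrow0$. We have $\rho(z)<\infty$ and $\rho(z+Ad)>0$ for all $d$. Hence $z/\rho(z)$ is a profile that is not removable, and the error bound fails by Theorem 4.1.

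Now let (S2) fail at $(u,w)$. We may rescale $(u,w)$ to $(cu,c^2w)$ with $c>0$, and we may add multiples of $u$ to $w$. So assume $\|u\|=1$ and $u^Tw=0$. Put $b:=Aw+Q(u)$. By (2), there are $y\in\Lambda$ with $y\succeq Au+\varepsilon b$ for small $\varepsilon>0$, and a nonzero $\eta\in N^F_\Lambda(y)\cap\ker A^T$. Define

$$
x(t):=tu+t^2w,\qquad e(t):=tAu+t^2b+t^3y+t^4\eta-F(x(t)),\qquad \tilde F(x):=F(x)+e(u^Tx).
$$

The function $e$ is of class $C^2$, with $e(0)=e'(0)=e''(0)=0$. So $\tilde F$ and $F$ agree to second order at the origin. Since $u^Tx(t)=t$,

$$
\tilde F(x(t))/t^4\to z:=y^\infty+\eta\qquad(t\downarrow0),
$$

and $\rho(z)<\infty$.

Suppose that $\rho_I(z+Ad)=0$ for some $I$ and $d$. Then $y\in\Lambda_I$, so $\eta\in\Lambda_I^\circ$. As $\eta$ vanishes wherever $y$ does not, we obtain $0\ge\eta^T(\eta+Ad)=\|\eta\|^2$, which is impossible. Thus $z/\rho(z)$ is a profile of $\tilde F$ that is not removable.

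(c) Apply Theorem 5.2 with $\ell=2$ and $W=\mathbb R^N$. Outside its exceptional set, either all $C^2$ maps with the given Taylor polynomial have an error bound, or none does. By (a) and (b), the first alternative is equivalent to MPEC-SOCQ. □

For analytic MPECs, no exceptional set is needed if we admit derivatives of all orders.

**Proposition 5.6.** *Let the constraints of (1) be real analytic. The local error bound holds if and only if the following is true for every integer $j\ge1$ and every polynomial curve $x(t)$ with $x(0)=0$. If $r(x(t))=O(t^j)$ as $t\downarrow0$, then there is $w\in\mathbb R^n$ with $r(x(t)+t^jw)=O(t^{j+1})$.*

*Proof.* Along an analytic curve through the origin, the signs of the $F_i$ are constant for small $t>0$. Hence $r(x(t))$ either vanishes for small $t>0$ or is asymptotic to $ct^j$ for some $c>0$ and some integer $j\ge1$.

Assume the error bound. Only the case $r(x(t))\sim ct^j$ requires an argument. By Theorem 4.1, the profile of the curve is removed by some $d$. Lemma 3.3(a) gives $r(x(t)+t^jcd)=o(t^j)$, and this residual is therefore $O(t^{j+1})$.

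Conversely, assume the stated property and suppose that the error bound fails. The curve selection lemma for subanalytic sets, cf. [4], gives an analytic curve through the origin with

$$
0<r(x(t))=o(\operatorname{dist}_X(x(t))).
$$

Say $r(x(t))\sim ct^j$. Truncate the curve at degree $j$ and apply the stated property repeatedly. For every $M$, this yields a polynomial curve $\hat x$ with $\hat x(t)-x(t)=O(t^j)$ and $r(\hat x(t))=O(t^M)$.

By the Łojasiewicz inequality [4], $\operatorname{dist}_X\le Cr^\theta$ near the origin for some $C,\theta>0$. Choosing $M\ge j/\theta$ gives $\operatorname{dist}_X(x(t))=O(t^j)$, a contradiction. □

The condition on $w$ reads $\rho(z+Aw)=0$, where $z=\lim_{t\downarrow0} F(x(t))/t^j$. It is again a linear complementarity system, and it involves only derivatives of order at most $j$.

## 6 Relations to Known CQs and Complexity

By Theorems 3.4 and 4.1, MPEC generalized quasinormality implies MPEC joint pseudonormality. This recovers the error bound of [19] for smooth data. By Theorem 5.5(b), every condition on first and second derivatives that guarantees the error bound for all $C^2$ data implies MPEC-SOCQ. This applies in particular to SOSCMS. The next example shows that both implications are strict.

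**Example 6.1.** For $\beta\in\mathbb R$, consider at $x^*=0$ the constraints

$$
0\le x_1\perp x_2\ge0,\qquad h(x):=x_1+x_2-x_3^2=0,\qquad g(x):=\beta x_3^2+x_3^4-x_1\le0 .
$$

The cone $L$ is the $x_3$-axis. For $u=(0,0,\pm1)$, system (4) becomes

$$
0\le w_1\perp w_2\ge0,\qquad w_1+w_2=1,\qquad w_1\ge\beta .
$$

If $\beta<1$ and $\beta\ne0$, this system is solvable and the active gradients are linearly independent at each solution. So MPEC-SOCQ and the error bound hold.

If $\beta\ge1$, then $X=\{0\}$, while $r(0,0,t)=O(t^2)$. If $\beta=0$, the point $(0,t^2,t)$ has residual $t^4$ and distance at least $t^2$ from $X$. Hence the error bound holds exactly for

$$
\beta\in(-\infty,0)\cup(0,1).
$$

Now let $0<\beta<1$. The abnormal M-multiplier $(\lambda,\mu,\gamma,\nu)=(1,0,-1,0)$ and the points $(\beta t^2/2,t^2,t)$ violate MPEC generalized quasinormality. These points approach the origin in a direction $u$ with $Au=0$, so the directional conditions of [1, 2] fail as well. The same multiplier violates SOSCMS, since $u^T\nabla^2(g+G)(0)u=2\beta>0$.

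Finally, the branch $x_1=0$ contains only the origin and has no error bound. No CQ that yields an error bound on each branch can therefore hold. ◇

The number of multipliers in Definition 3.5 cannot be reduced. The following construction adapts the cross-polytope example familiar from integer programming.

**Example 6.2.** For $x=(y,z,s,\tau)\in\mathbb R^{3q+1}$, consider

$$
0\le y_i\perp z_i\ge0,\quad y_i+z_i=2\tau^2,\quad s_i\le y_i,\quad s_i\le z_i\quad(i=1,\dots,q),\qquad \tau^2\le\sum_is_i .
$$

Here $X=\{0\}$, and the error bound fails along the $\tau$-axis. The map $F$ is linear in $(y,z,s,\tau^2)$. Homogeneity and compactness give $r(x)\ge c\|F(x)\|\ge c\,r_I(x)$ for some $c>0$. So no branch is ever remote.

Let $I\ne I'$, and define $\hat x$ as follows. Put $\tau=1$. Let $(y_i,z_i,s_i)$ equal $(2,0,0)$ on $I\cap I'$, equal $(0,2,0)$ outside $I\cup I'$, and equal $(1,1,1)$ elsewhere. Then $F(\hat x)\in\Lambda_I+\Lambda_{I'}$. An abnormal multiplier $\eta$ belonging to both branches thus satisfies

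$$
\eta^TF(x)=\tau^2\,\eta^TF(\hat x)\le0\qquad\forall x,
$$

and blocks neither of them. Every violation of MPEC joint pseudonormality therefore requires multipliers on $2^q$ different rays. ◇

There is also a complexity-theoretic reason why no simple exact test should be expected.

**Theorem 6.3.** *Consider MPEC constraints with rational coefficients that are affine except for multiples of the square of a single variable. Every property that is implied by MPEC-SOCQ and implies MPEC-GCQ is $\Pi_2^p$-hard to decide at the origin. This includes the local error bound, exactness for all Lipschitz objectives, and MPEC-ACQ.*

*Proof.* Deciding a Boolean sentence $\forall a\,\exists b\ \phi(a,b)$, with $\phi$ in conjunctive normal form, is $\Pi_2^p$-complete [17]. We may assume that there is at least one universal variable.

Introduce a real variable $\tau$, and a real variable $x_\omega$ for each literal $\omega$. For each Boolean variable $\xi$ and each clause $C$, impose

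$$
0\le x_\xi\perp x_{\neg\xi}\ge0,\qquad
x_\xi+x_{\neg\xi}=\begin{cases}\tau&\text{if }\xi\text{ is universal},\\ \tau^2&\text{if }\xi\text{ is existential},\end{cases}\qquad
\sum_{\omega\in C}x_\omega\ge\frac{\tau^2}{2}.
$$

The cone $L$ consists of one ray for each assignment $a$. Its generator $u_a$ has $\tau=1$, assigns to the universal literals their truth values, and vanishes on the existential literals.

Suppose that the sentence is true. In system (4) for $u_a$, the existential components of $w$ form a 0–1 assignment $b$, and the components of the false universal literals vanish. The clauses not satisfied by $a$ give the inequalities $\sum_{\omega\in C}w_\omega\ge1/2$. These hold exactly when $\phi(a,b)$ is true, so (S1) holds.

At a solution, all these inequalities are strict, because their left-hand sides are integers. The active constraints are the equations and one member of each complementary pair. Their gradients are linearly independent, so (S2) holds too.

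Suppose instead that some assignment $a$ has no satisfying extension. Put

$$
f(x):=-\frac\tau2+\sum_{\omega\text{ universal, false under }a}x_\omega .
$$

Every nonzero feasible point has $\tau>0$ and encodes a satisfying assignment. The universal part of this assignment differs from $a$, so $f\ge\tau/2$ at that point. Thus $-\nabla f(0)\in T_X(0)^\circ$, whereas $\nabla f(0)^Tu_a=-1/2$. Hence MPEC-GCQ fails.

The last assertion follows from Theorems 4.1 and 5.5 and from the fact that the error bound implies MPEC-ACQ [10, 11]. □

The following diagram summarizes the relations. The left column assumes $C^2$ constraints. For each Jacobian, the implication starting from MPEC-SOCQ is an equivalence for almost all Hessians.

$$
\begin{array}{ccccc}
&&\text{MPEC generalized pseudonormality}&&\\
&&\Downarrow&&\\
\text{SOSCMS}&&\text{MPEC generalized quasinormality}&&\\
\Downarrow&&\Downarrow&&\\
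\text{MPEC-SOCQ}&\Rightarrow&\text{MPEC joint pseudonormality}&&\\
&&\Updownarrow&&\\
&&\text{local error bound}&\Leftrightarrow&\text{exactness for all Lipschitz } f\\
&&\Downarrow&&\\
&&\text{MPEC-ACQ}&&
\end{array}
$$

## 7 Final Remarks

For MPECs with $C^1$ constraints, the enhanced Fritz John approach yields an exact description of the local error bound once each nearby branch is given its own multiplier. The description depends only on one Jacobian and on the values of the constraints. For closed semialgebraic constraint sets, the same principle shows that a generic Taylor polynomial of any degree $\ell\ge2$ determines the error bound and its modulus, whatever its lower-order terms are.

Our characterization concerns exactness for all objectives. For an individual objective, the penalty function can be exact without an error bound. We have also made the second-order test explicit only for polyhedral branches. An explicit counterpart of MPEC-SOCQ for conic complementarity constraints remains to be found.
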